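# Electric Vehicle Valet with Fully Charged Returns: Approximation Schemes for Few Charging Times or Slightly Faster Chargers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Electric Vehicle (EV) Valet problem, a parking service earns rewards by discharging its customers' cars into the grid, and each car must recharge between discharges. The problem has a $(1-1/e)$-approximation and is APX-hard. We study the instances in which every stay ends with enough time to recharge the car. If the fleet has at most $q$ distinct charging times, we collect a $1-\epsilon$ fraction of the optimal reward in deterministic time $f(\epsilon,q)N^{O(1)}$, where $N$ is the input size. For arbitrary charging times, we collect the same fraction in time $f(\epsilon,\delta)N^{O(1)}$ if we may shorten each charging time by a factor $1-\delta$. With neither assumption these instances remain APX-hard, and they are strongly NP-hard even with one charging time.

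## I. Introduction

We show that a valet who hands every car back fully charged can be scheduled almost optimally, provided that the fleet has few charging times or the chargers are slightly faster than nominal. The EV Valet service was proposed by Khodabakhsh et al. [1]. Owners park for free, and the valet uses their batteries to relieve congested power lines at rewards announced by the utility. After each discharge, a car is out of service until it has recharged.

The scheduling algorithm of [1] guarantees about 63% of the optimal reward, and its authors ask whether better algorithms exist. Their hardness proof uses cars that are available at five isolated moments and recharge in between. A car that its owner has driven away, however, cannot be recharged by the valet. It is therefore natural to ask how hard the problem is when each recharge must be completed during the stay.

**Fully Charged Returns: Description of the Setting.** The service promises a full battery at pickup, which [1] enforces by removing the last $C_i$ available times of a car with charging time $C_i$. We apply this rule to every stay. A car may then come and go any number of times, but its intervals of availability are separated by at least $C_i$ time units. We call such instances *full-return*. They include every instance in which each car has a single interval of availability.

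**Our Contributions.** For full-return instances, with arbitrary rewards and any number of cars and stations, we prove the following.

1. With at most $q$ distinct charging times, of any magnitude, there is a deterministic $(1-\epsilon)$-approximation running in time $f(\epsilon,q)N^{O(1)}$.
2. With arbitrary charging times, the same guarantee is achievable in time $f(\epsilon,\delta)N^{O(1)}$ if the algorithm may shorten each charging time by a factor $1-\delta$. The benchmark keeps the original charging times, and the availabilities are respected exactly.
3. With arbitrary charging times and no speed-up, the problem is APX-hard. With one charging time, a theorem of Marx implies that it is strongly NP-hard.

The full-return assumption cannot be removed from the first result, since the problem is then APX-hard with one charging time [3]. The functions $f$ are very large, so our results concern approximability and we make no claim of practical speed.

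The algorithm separates two situations. Where many similar cars are present together, they can pass discharges to one another, and a fractional schedule rounds with little loss. Where few are present, we delete a small fraction of the cars and split the rest into groups of constant size. For the first result, this splitting is possible because translations by the $q$ charging times commute. One linear program then coordinates both situations.

## II. Related work

Khodabakhsh et al. [1] give approximation ratios of $1/3$ and $1-1/e$. They solve the problem exactly for zero charging times, for a constant number of cars, and for identical cars with a constant charging time. In our first result the cars have individual stays, and neither their number nor the size of their charging times is bounded.

The ratio $1-1/e$ comes from the work of Bhatia et al. [4] on bandwidth trading, where fixed intervals are assigned to machines with availability windows. This is also known as $k$-track assignment [5]. Its equal-length case is the full-return problem with one charging time. We know of no earlier approximation scheme for that case, even with unit rewards.

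Madarasi [2], [3] studies $d$-distance matching. Its unweighted version is the valet problem with one station, one charging time, unit rewards and arbitrary availabilities. He gives a $(2/3-\epsilon)$-approximation for this version and proves it APX-hard.

Chuzhoy et al. [6] and Armbruster et al. [7] approximate throughput maximization by treating local and global jobs differently within a configuration linear program. We follow this general plan. Our distinction depends on how many similar cars overlap, and our groups need not occupy a contiguous block of time.

Several other ingredients are adapted from earlier work. We use shifting [8], the weight bands of Gupta and Peng [9], and buckets in the style of linear grouping [10] and Shmoys–Tardos rounding [11]. Our grouping lemma uses Namioka's level-set argument from the theory of amenability [12] in one case, and the separator argument for fat objects [13] in the other.

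## III. Preliminaries

### A. Problem definition

There are $m$ vehicles, a set of stations, and a horizon $\{1,\dots,T\}$. Vehicle $i$ has availabilities $\mathcal T_i$ and an integer charging time $C_i\ge0$. We write $d_i=C_i+1$. The input lists a reward $p_{j,t}$ for every station $j$ and time $t$.

A *slot* is a pair $s=(j,t)$ with positive reward $p_s$, and $t(s)$ denotes its time. A feasible schedule gives each slot to at most one vehicle. The slots of vehicle $i$ must have times in $\mathcal T_i$ that are pairwise at least $d_i$ apart. The largest total reward is $OPT$.

For $0<\delta<1$, a schedule is *$\delta$-fast* if it meets these conditions with $d_i$ replaced by $1+(1-\delta)C_i$. The value $OPT$ always refers to the original charging times.

An instance is *full-return* if any two maximal intervals of $\mathcal T_i$ are separated by at least $C_i$ unavailable times. Discharges in different intervals then never conflict, so each interval can be treated as a separate vehicle. Our algorithms therefore assume that $\mathcal T_i=[a_i,b_i]$, and we call this interval the *window* of $i$.

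For an interval $I$ of integers, $|I|$ is its number of elements. The *depth* of a family of intervals is the largest number of members, counted with multiplicity, that share a point. An algorithm is *efficient* if it is deterministic and runs in time $f\cdot N^{O(1)}$, where $f$ depends only on the accuracy parameters and on $q$ or $\delta$.

### B. Hardness results

**Theorem III.1.** *The full-return problem is APX-hard, even with one station, 0-1 rewards, one window per vehicle, and at most three possible discharges per window.*

*Proof.* We reduce from maximum independent set in cubic graphs, which is APX-hard [14]. Let $G$ have vertices $0,\dots,k-1$ and edges numbered $1,\dots,3k/2$. Subdivide each edge twice to obtain a graph $G'$ on $m=4k$ vertices.

An independent set of $G$ extends to one of $G'$ by adding one subdivision vertex per edge. Conversely, take an independent set of $G'$, discard its subdivision vertices, and delete one end of each edge of $G$ whose ends are both chosen. This loses at most one vertex per edge. Hence $\alpha(G')=\alpha(G)+3k/2$.

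We represent $G'$ by three-term arithmetic progressions. Vertex $v$ gets $\{6v,6v+2,6v+4\}$, and these three *ports* are assigned bijectively to its edges. Edge $e$ gets the *hub* $z_e=6k(2k+e)$. Its subdivision vertices get the progressions $\{x,(x+z_e)/2,z_e\}$, one for each of its two ports $x$. The midpoints $3k(2k+e)+x/2$ are distinct because $x/2<3k$. They are larger than all ports and smaller than all hubs. Thus the intersection graph of the progressions is $G'$.

Add 1 to all these numbers and then multiply them by $m+1$. Write the resulting progressions as $\{a_i,a_i+d_i,a_i+2d_i\}$ for $1\le i\le m$. Vehicle $i$ has window $[a_i,a_i+2d_i]$ and charging time $d_i-1$. The reward is 1 at all points of the progressions and at the times $a_i+i$ and $a_i+d_i+i$. It is 0 elsewhere.

The extra times are distinct from each other and from the progression points, by their residues modulo $m+1$. Each vehicle can therefore collect 2 from its own extra times. It can collect 3 only by taking its own progression. Consequently,
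$$OPT=2m+\alpha(G')=\tfrac{19}{2}k+\alpha(G)\le39\,\alpha(G),$$
using $\alpha(G)\ge k/4$. A schedule of reward $OPT-\Delta$ yields an independent set of $G$ of size at least $\alpha(G)-\Delta$. This is an L-reduction. ∎

**Theorem III.2** (from [15]). *The full-return problem is strongly NP-hard with one charging time and 0-1 rewards.*

*Proof.* Marx [15] proved that it is NP-complete to decide whether a proper partial coloring of a unit interval graph extends to a coloring with a given number of colors. Represent the graph by polynomially bounded positive integers $t_v$ and $d$, with $u,v$ adjacent exactly when $|t_u-t_v|<d$ [16].

Each uncolored vertex $v$ becomes a slot of reward 1 at time $t_v$, at its own station. Each color becomes a vehicle with charging time $d-1$. It is available at the times that are at distance at least $d$ from all vertices precolored with that color. This instance is full-return, and all rewards can be collected exactly when the coloring extends. ∎

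In particular, the running time in our first result cannot be made polynomial in $N$ and $1/\epsilon$ unless P = NP.

## IV. Reduction to a special case

Fix an integer $L\ge5$. An instance is *short* if every vehicle has one window, with $|\mathcal T_i|\le Ld_i$. Each vehicle can then be discharged at most $L$ times.

An *additive algorithm* takes $\eta\in(0,1]$ and a short instance with $m$ vehicles and rewards at most 1. It returns a schedule of reward at least $OPT-\eta m$, with at most $L$ discharges per vehicle.

**Theorem IV.1.** *An efficient additive algorithm gives an efficient algorithm that collects $(1-5/L)\,OPT$ on full-return instances. The reduction introduces no new charging times. If the additive algorithm returns $\delta$-fast schedules, the resulting schedule is $\delta$-fast.*

The proof has three steps.

### A. Short windows

For $r\in\{0,\dots,L\}$, delete from each $\mathcal T_i$ the times $t$ with $\lfloor t/d_i\rfloor\equiv r\pmod{L+1}$. The remaining intervals have at most $Ld_i$ elements and are separated by $d_i$ deleted times. Treating them as separate vehicles gives a short instance.

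Each discharge of an optimal schedule is deleted for exactly one $r$. Trying all $r$ therefore preserves at least a $1-1/L$ fraction of the optimum.

### B. Comparable rewards

Let $\Gamma=L^2+1$, and give slot $s$ the *level* $\lfloor\log_\Gamma p_s\rfloor$. Delete the slots whose levels lie in one residue class modulo $L+1$. Trying all classes again preserves a $1-1/L$ fraction. The remaining slots form *bands* of $L$ consecutive levels. Within a band, rewards differ by a factor less than $R=\Gamma^L$.

We solve each nonempty band separately, with all vehicles available. The optima of the bands sum to at least the optimum of their union. Each vehicle then keeps only its slots from the highest band in which it is used.

Suppose that a vehicle keeps a slot of reward $p$. Slots that lie $j$ bands lower have reward at most $p\Gamma^{-j}$, so the vehicle gives up at most $Lp/(\Gamma-1)=p/L$. Merging the bands thus preserves a $1-1/L$ fraction of their total reward.

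### C. Few vehicles

Consider one band, scale its rewards into $[1/R,1]$, and let $OPT$ be its optimum. Join each vehicle to the slots in its window. Let $V_1$ be the set of vehicles covered by a maximum matching. Remove these vehicles, keep all slots, and repeat to obtain *layers* $V_1,\dots,V_{L^2}$. Discard all other vehicles. A matching is a feasible schedule, so at most $L^2R\cdot OPT$ vehicles remain.

We claim that the remaining vehicles can collect $(1-1/L)\,OPT$. In an optimal schedule, cancel the discharges of the $L$ layers that earn least. This costs at most $OPT/L$. For $\ell\le L$, let $S_\ell$ be the set of slots that are the $\ell$-th discharge of a discarded vehicle. Pair each $S_\ell$ with its own cancelled layer $V_j$.

In the graph from which $V_j$ was chosen, one matching covers $V_j$ and another covers $S_\ell$. By the Mendelsohn–Dulmage theorem [17], a single matching covers both sets. Since $|V_j|$ is the maximum size of a matching in that graph, it uses only vehicles of $V_j$. Hence $V_j$ can serve $S_\ell$, which proves the claim.

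Run the additive algorithm on the remaining vehicles with $\eta=1/(L^3R)$. It collects at least $(1-2/L)\,OPT$ in the band. The overall ratio is at least $(1-1/L)^3(1-2/L)\ge1-5/L$, which proves Theorem IV.1. ∎

## V. Approximation algorithms

**Theorem V.1.** *Let $0<\epsilon<1$, and consider a full-return instance of size $N$.*

*(a) If there are at most $q$ distinct charging times, a feasible schedule of reward at least $(1-\epsilon)\,OPT$ can be found deterministically in time $f(\epsilon,q)N^{O(1)}$.*

*(b) For arbitrary charging times and any $0<\delta<1$, a $\delta$-fast schedule of reward at least $(1-\epsilon)\,OPT$ can be found deterministically in time $f(\epsilon,\delta)N^{O(1)}$.*

By Theorem IV.1 with $L=\lceil5/\epsilon\rceil$, it suffices to give an efficient additive algorithm. For the rest of this section the instance is short, it has $m$ vehicles, and its rewards are at most 1. We set $\gamma=\eta/(5L)$. The number $m$ keeps its value when vehicles are deleted. The subsections below define and analyze the steps of Algorithm 1.

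> **Algorithm 1: Pool and Round**
> 1. Describe the choices of each vehicle by a bounded number of tasks.
> 2. Classify the tasks as crowded or sparse.
> 3. Split the vehicles into small groups so that sparse tasks of different groups cannot compete.
> 4. Solve a linear program over the configurations of the groups.
> 5. Collect the slots used by crowded tasks into pools.
> 6. Fix almost all groups by a basic solution of a second linear program, and fill the pools by a matching.

### A. Tasks

A *task* is a triple $\tau=(I,k,d)$, where $I$ is a nonempty interval and $k,d\ge1$. Its *shape* is $(k,d)$. A *service* of $\tau$ is a sequence of slots $(s_1,\dots,s_k)$ whose *phases* $u_\ell=t(s_\ell)-(\ell-1)d$ satisfy
$$\min I\le u_1\le\dots\le u_k\le\max I.\tag{1}$$
The times of these slots lie in the *footprint* $\bigcup_{\ell=0}^{k-1}(I+\ell d)$.

Each vehicle will have a set of tasks and a family of *allowed* subsets of them. A *plan* selects an allowed set for each vehicle and a service for each selected task, using no slot twice.

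**Case (a).** Vehicle $i$ has the tasks $([a_i,b_i-(k-1)d_i],k,d_i)$, for all $k\le L$ for which the interval is nonempty. A set is allowed if it contains at most one task. Plans are exactly the feasible schedules. Put $H=L$ and $Q=qL$.

**Case (b).** Let $\lambda_i=1+\lfloor\delta C_i/2\rfloor$, so that $\delta d_i/4\le\lambda_i\le d_i$. Cover $\mathcal T_i$ by at most $H=\lceil4L/\delta\rceil$ subintervals, called *cells*, each with exactly $\min\{\lambda_i,|\mathcal T_i|\}$ elements. The last two cells may overlap. Each cell has at least $|\mathcal T_i|/H$ elements.

A cell $I$ gives the task $(I,1,1)$, and we put $Q=1$. A set of cells is allowed if one can choose a time in each so that the chosen times are pairwise at least $d_i$ apart. This can be checked greedily from left to right.

Every feasible schedule gives a plan of the same reward, because a cell contains at most one discharge of its vehicle. Every plan gives a $\delta$-fast schedule, because two discharges of $i$ are at distance at least
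$$d_i-2(\lambda_i-1)\ge1+(1-\delta)C_i.$$

In both cases there are at most $H$ tasks per vehicle and at most $Q$ shapes. Subsets of allowed sets are allowed, and an allowed set requires at most $L$ slots. It remains to find a plan of reward at least $OPT-5\gamma Lm$.

### B. Groups

Suppose that some tasks have been declared *sparse*. The *territory* of a vehicle is the union of the footprints of its sparse tasks.

**Lemma V.2.** *For every $P\ge1$ there is a number $B(P)$, depending only on $P,\gamma,L$ and on $q$ or $\delta$, with the following property. If the intervals of the sparse tasks have depth at most $P$, we can efficiently delete at most $\gamma m$ vehicles and partition the rest into groups of size at most $B(P)$, so that vehicles in different groups have disjoint territories.*

*Proof.* Vehicles with empty territory form singleton groups. Call two other vehicles *neighbors* if their territories meet. We show that every nonempty set $W$ of these vehicles contains a nonempty set $F$, of size at most $B(P)$, with at most $\gamma|F|$ neighbors in $W\setminus F$. The lemma follows by making $F$ a group, deleting those neighbors, and repeating.

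**Case (a).** The sparse task intervals of vehicle $i$ all start at $a_i$. Let $I_i$ be the longest. The territory of $i$ lies in $\bigcup_{\ell=0}^{L-1}(I_i+\ell d_i)$.

Let $\mathbf d\in\mathbb Z^q$ list the values of the $d_i$. If $i$ and $i'$ are neighbors, then some $I_i+\ell d_i$ meets some $I_{i'}+\ell'd_{i'}$. Therefore
$$I_i\cap(I_{i'}+\langle v,\mathbf d\rangle)\ne\emptyset\quad\text{for some }v\in\mathbb Z^q\text{ with }\|v\|_\infty<L.\tag{2}$$

Let $M=\lceil12qL/\gamma\rceil$, and consider the integer boxes $Z=[0,M)^q$ and $Z^+=[-L,M+L)^q$. They satisfy $|Z|\ge(1-\gamma/6)|Z^+|$. Form the intervals
$$J(i,z)=I_i+\langle z,\mathbf d\rangle\qquad(i\in W,\ z\in Z^+).$$
There are $w=|W||Z^+|$ of them, and their depth is at most $P^+=P|Z^+|$.

Cut the integers into segments from left to right, closing a segment as soon as it contains at least $6P^+/\gamma$ left endpoints of these intervals. Each segment then contains at most $7P^+/\gamma$ left endpoints. There are at most $\gamma w/(6P^+)$ cuts, and each is crossed by at most $P^+$ intervals. The total number of crossings is thus at most $\gamma w/6$.

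For a segment $S$, define
$$\phi_S(i)=|\{z\in Z:J(i,z)\subseteq S\}|,\qquad\psi_S(i)=|\{z\in Z^+:J(i,z)\cap S\ne\emptyset\}|.$$
Counting crossings gives
$$\sum_{S,i}\phi_S(i)\ge(1-\gamma/3)w,\qquad\sum_{S,i}\psi_S(i)\le(1+\gamma/6)w\le(1+\gamma)\sum_{S,i}\phi_S(i).\tag{3}$$

Clearly $\psi_S(i)\ge\phi_S(i)$. If $i'$ is a neighbor of $i$, then (2) shows that $J(i,z)$ meets $J(i',z+v)$ for every $z\in Z$. Since $z\mapsto z+v$ maps $Z$ injectively into $Z^+$, we also have $\psi_S(i')\ge\phi_S(i)$.

For integers $r\ge1$, put
$$F_{S,r}=\{i:\phi_S(i)\ge r\},\qquad F^+_{S,r}=\{i:\psi_S(i)\ge r\}.$$
Then $F^+_{S,r}$ contains $F_{S,r}$ and all its neighbors in $W$. Summing the sizes of these sets over $S$ and $r$ gives the two sums in (3). Hence some nonempty $F_{S,r}$ satisfies $|F^+_{S,r}|\le(1+\gamma)|F_{S,r}|$. Each member of $F_{S,r}$ contributes a left endpoint to $S$, so $B(P)=\lceil7P^+/\gamma\rceil$ suffices.

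**Case (b).** Regard an integer interval $[a,b]$ as the real interval $[a,b+1)$. This preserves intersections and depth. Put
$$A=\lceil12/\gamma\rceil,\qquad n_0=\lceil2P(3AH+1)/\gamma\rceil,\qquad B(P)=7n_0.$$
If $|W|\le n_0$, take $F=W$. Otherwise let $J$ be a shortest closed interval containing the windows of at least $n_0$ vehicles of $W$, and let $\lambda$ be its length. For $0\le r\le A$, extend $J$ by $r\lambda/A$ on each side to obtain $J_r$. Let $F_r$ be the set of vehicles of $W$ whose windows lie in $J_r$.

Call a vehicle *large* if its window is longer than $\lambda/A$, and *small* otherwise. If the territory of a large vehicle meets $J_A$, then a sparse cell longer than $\lambda/(AH)$ meets $J_A$. This cell contains one of the $3AH+1$ points that divide $J_A$ into parts of length $\lambda/(AH)$, endpoints included. There are therefore at most $P(3AH+1)\le\gamma n_0/2$ such vehicles.

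Next divide $J_A$ into six parts of length $\lambda/2$. The small windows starting in one part lie in an interval shorter than $\lambda$, so there are fewer than $n_0$ of them. It follows that $n_0\le|F_0|\le|F_A|\le7n_0$. Some $r<A$ thus satisfies
$$|F_{r+1}\setminus F_r|\le6n_0/A\le\gamma n_0/2.$$
Every small neighbor of $F_r$ belongs to $F_{r+1}$, and every large neighbor was counted above. So $F=F_r$ has at most $\gamma n_0\le\gamma|F|$ neighbors in $W\setminus F$. ∎

### C. Crowds

A *crowd* is a set of tasks of one shape whose intervals have a common point. We need crowds to be much larger than groups, although the group size depends on the depth of the tasks left outside the crowds. A pigeonhole argument meets both requirements.

Let $\kappa=\lceil H/\gamma\rceil$ and $K_0=1$. For $0\le j<\kappa$, define
$$B_j=B(QK_j),\qquad h_j=\lceil LB_j/\gamma\rceil,\qquad K_{j+1}=\lceil H(L+2)^2h_j/\gamma\rceil.$$
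Run rounds $j=\kappa,\kappa-1,\dots,0$. In round $j$, as long as some $K_j$ unmarked tasks form a crowd, record that crowd and mark its tasks. There are at most $Hm$ tasks, so some round $j<\kappa$ marks at most $\gamma m$ of them. Fix such a $j$, and write $B=B_j$, $h=h_j$ and $K=K_{j+1}$.

Tasks marked before round $j$ are *crowded*. They lie in at most $Hm/K$ recorded crowds. Tasks still unmarked at the end of round $j$ are *sparse*, and their intervals have depth at most $QK_j$.

Delete every vehicle that owns a task marked in round $j$, and apply Lemma V.2 to the others. At most $2\gamma m$ vehicles are deleted in total. The rest form groups of size at most $B$, and they admit a plan of reward at least $OPT-2\gamma Lm$. Deletions may shrink the crowds, but the analysis needs no lower bound on their sizes beyond the bound $Hm/K$ on their number.

### D. The linear program

A *configuration* $c$ of a group selects an allowed set for each of its vehicles. It also chooses services, on distinct slots, for the selected sparse tasks. Its reward $p(c)$ is the total reward of these slots. The selected crowded tasks are served separately.

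We use a variable $y_c\ge0$ for each configuration, and a variable $x_{\tau,\omega}\ge0$ for each service $\omega$ of a crowded task $\tau$. For a slot $s$, write
$$Y_s=\sum_{c\text{ uses }s}y_c,\qquad X_s=\sum_{\tau}\sum_{\omega\ni s}x_{\tau,\omega}.$$
The program is
$$\begin{aligned}\max\quad&\sum_cp(c)y_c+\sum_sp_sX_s\\ \text{s.t.}\quad&\sum_{c\text{ of }g}y_c=1&&\text{for each group }g,\\ &\sum_\omega x_{\tau,\omega}=\sum_{c\text{ selects }\tau}y_c&&\text{for each crowded task }\tau,\\ &X_s+Y_s\le1&&\text{for each slot }s.\end{aligned}\tag{4}$$
Every plan for the remaining vehicles gives a feasible solution. The optimal value $\Lambda$ therefore satisfies
$$\Lambda\ge OPT-2\gamma Lm.\tag{5}$$
Fix an optimal solution and let $X=\sum_sX_s$. An allowed set requires at most $L$ slots, so $X\le Lm$.

### E. Pools

We now remove the ordering constraints (1) from the crowded tasks. A *pool* $\pi$ is given by a nonnegative vector $\nu_\pi$ on the slots, with total weight $h$. A *ticket* for a task $\tau=(I,k,d)$ is a sequence of $k$ distinct pools such that every choice of one slot from the support of each, in order, is a service of $\tau$. We also permit a *void* ticket, which names no pool.

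**Lemma V.3.** *We can efficiently construct a set $\Pi$ of pools, split each $x_{\tau,\omega}$ into portions of positive weight, and give each portion a ticket for $\tau$, so that the following holds. If $D_\pi$ is the total weight of the portions whose tickets name $\pi$, then*
$$\sum_\pi\nu_\pi(s)\le X_s\ \text{ for all }s,\qquad D_\pi\le h\ \text{ for all }\pi,\qquad\sum_\pi D_\pi\ge X-\gamma Lm.$$
*In particular, $|\Pi|\le Lm/h$.*

*Proof.* Fix a crowd with shape $(k,d)$ and common point $u^*$, and fix $\rho\in\{0,\dots,k\}$. Let $\Omega$ consist of the pairs $(\tau,\omega)$ of positive weight $x_{\tau,\omega}$ such that $\tau$ is in the crowd and exactly $\rho$ phases of $\omega$ are at most $u^*$. Let $\mu$ be their total weight.

Each pair has phases $u_1,\dots,u_k$. Let $u_0$ and $u_{k+1}$ be the left and right endpoints of its task's interval. Then $u_0\le u_1\le\dots\le u_{k+1}$.

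For each $\ell\in\{0,\dots,k+1\}$, sort $\Omega$ by increasing $u_\ell$. Cut it into consecutive buckets $\Omega_{\ell,1},\dots,\Omega_{\ell,\beta}$ of weight exactly $h$, where $\beta=\lfloor\mu/h\rfloor$. A remainder of weight less than $h$ is left at the end. Split pairs into portions wherever a cut requires it, and take the common refinement over all $\ell$.

We first show that, for $0\le\ell\le k$ and $1\le r<\beta$,
$$u_\ell(\xi)\le u_{\ell+1}(\xi')\qquad\text{for all portions }\xi\in\Omega_{\ell,r},\ \xi'\in\Omega_{\ell+1,r+1}.\tag{6}$$
The portions with $u_\ell\ge u_\ell(\xi)$ have weight greater than $\mu-rh$. Those with $u_{\ell+1}\le u_{\ell+1}(\xi')$ have weight greater than $rh$. Some portion $\zeta$ belongs to both sets, and then
$$u_\ell(\xi)\le u_\ell(\zeta)\le u_{\ell+1}(\zeta)\le u_{\ell+1}(\xi').$$

For $1\le\ell\le k$ and $1\le r\le\beta$, create a pool $(\ell,r)$. Its weight on slot $s$ is the weight of the portions in $\Omega_{\ell,r}$ whose $\ell$-th slot is $s$. Doing this for all crowds and all $\rho$ gives $\sum_\pi\nu_\pi(s)\le X_s$.

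Consider a portion in $\Omega_{0,r}\cap\Omega_{k+1,r'}$, where $r\le\beta-\rho$ and $r'>k-\rho$. Its ticket names the pools
$$(\ell,\ r+\ell)\quad\text{for }1\le\ell\le\rho,\qquad(\ell,\ r'-(k+1-\ell))\quad\text{for }\rho<\ell\le k.$$
Let $I$ be the interval of its task. Choose any slots from the supports of these pools, and let $v_1,\dots,v_k$ be their phases. Applying (6) forward from $u_0$ and backward from $u_{k+1}$ gives
$$\min I\le v_1\le\dots\le v_\rho\le u^*\le v_{\rho+1}\le\dots\le v_k\le\max I.$$
The inequalities next to $u^*$ follow from the definition of $\rho$, or from $u^*\in I$ when one side has no phases. Thus the ticket is valid.

Each pool is named only by portions from a single bucket, so $D_\pi\le h$.

All other portions receive void tickets. Their weight in $\Omega$ is at most $(\rho+1)h+(k-\rho+1)h=(k+2)h$. A void portion contributes $k\le L$ times its weight to $X-\sum_\pi D_\pi$, and other portions contribute nothing. Summing over the crowds and over $\rho$ gives
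$$X-\sum_\pi D_\pi\le\frac{Hm}{K}(L+1)\,L\,(L+2)h\le\gamma Lm.\qquad∎$$

### F. Rounding

**Lemma V.4.** *We can find a plan of reward at least $\Lambda-3\gamma Lm$.*

*Proof.* An *extended configuration* $e$ is a configuration together with a ticket for each selected crowded task. Let $p(e)$ be the reward of its configuration, and let $n_\pi(e)$ be the number of its tickets that name $\pi$.

Define a distribution for each group as follows. Draw $c$ with probability $y_c$. For each crowded task selected by $c$, draw one of that task's portions with probability proportional to its weight, and take its ticket. Let $z^0_e$ be the resulting probability of $e$. By the second constraint of (4), the probability that a portion is drawn equals its weight. Hence $\sum_en_\pi(e)z^0_e=D_\pi$.

Now let $z$ assign to each group any distribution on its extended configurations with $z^0_e>0$. Let $Y_s(z)$ be the total weight of those that use slot $s$ for a sparse task. Territories of different groups are disjoint, so only one group contributes and $Y_s(z)\le1$. Define
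$$\nu^z_\pi(s)=\nu_\pi(s)\,\frac{1-Y_s(z)}{1-Y_s}.$$
If $Y_s=1$, then $\nu_\pi(s)=0$, and we set $\nu^z_\pi(s)=0$. These quantities are nonnegative and affine in $z$, and they equal $\nu_\pi(s)$ at $z=z^0$. Since $\sum_\pi\nu_\pi(s)\le1-Y_s$, every $z$ satisfies
$$\sum_\pi\nu^z_\pi(s)\le1-Y_s(z).\tag{7}$$

The slot constraints now hold automatically, so our second program can omit them:
$$\begin{aligned}\max\quad&\sum_ep(e)z_e+\sum_{\pi,s}p_s\nu^z_\pi(s)\\ \text{s.t.}\quad&\sum_{e\text{ of }g}z_e=1&&\text{for each group }g,\\ &\sum_s\nu^z_\pi(s)=h,\qquad\sum_en_\pi(e)z_e=D_\pi&&\text{for each pool }\pi,\\ &z\ge0.\end{aligned}\tag{8}$$
The point $z^0$ is feasible. Since rewards are at most 1, its value is at least $\Lambda-(X-h|\Pi|)$.

Take a basic optimal solution $z$. Its number of positive variables is at most the number of groups plus $2|\Pi|$, and each group has at least one. Thus at most $2|\Pi|$ groups are *fractional*, meaning that they have more than one. These groups contain at most $2|\Pi|B\le2LBm/h\le2\gamma m$ vehicles, which we leave idle. Every other group follows its unique extended configuration.

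By (7) and (8), the vectors $\nu^z_\pi$ assign weight exactly $h$ to each pool and use each slot at most once in total. They put no weight on the slots taken by the groups just fixed. The bipartite assignment polytope is integral. We can therefore give each pool $h$ slots from the support of $\nu^z_\pi$, disjointly, with total reward at least $\sum_{\pi,s}p_s\nu^z_\pi(s)$.

The fixed groups hold at most $D_\pi\le h$ tickets naming $\pi$. Give each ticket its own slot from each pool that it names, and drop the tasks with void tickets. The support of $\nu^z_\pi$ lies in that of $\nu_\pi$, so all remaining selected tasks are served. This is a plan.

Compared with the value of (8), we lose the sparse rewards of the fractional groups and at most 1 for each unused pool slot. The total loss is at most
$$h|\Pi|-\sum_\pi D_\pi+\sum_{e\text{ of fractional groups}}z_e\Big(p(e)+\sum_\pi n_\pi(e)\Big).$$
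A vehicle requires at most $L$ slots, so the last sum is at most $2\gamma Lm$. By Lemma V.3, the plan earns at least
$$\Lambda-\Big(X-\sum_\pi D_\pi\Big)-2\gamma Lm\ge\Lambda-3\gamma Lm.\qquad∎$$

Together with (5), this gives reward at least $OPT-5\gamma Lm=OPT-\eta m$.

### G. Running time

The numbers $B$, $h$ and $K_\kappa$ are bounded in terms of $\epsilon$ and $q$, or $\epsilon$ and $\delta$. Program (4) has polynomially many constraints. The ellipsoid method applied to its dual finds an optimal solution of polynomial support, provided that we can find a best column under any prices on slots and tasks [18]. For a single task, a best service is a longest path through $k$ layers of slots, with arcs given by (1).

For a group, enumerate the at most $2^{HB}$ choices of allowed sets. The selected sparse tasks have $r\le LB$ positions, which must receive distinct slots. We use color coding [19]: in time $2^{O(r)}N^{O(1)}$ one can list colorings of the slots with $r$ colors such that any $r$ slots receive distinct colors in one of them. For each coloring and each bijection between positions and colors, restrict every position to its color. The tasks can then be optimized separately by longest paths. Thus (4) is solved efficiently.

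A crowd has at most $K_\kappa$ tasks, so $\beta\le K_\kappa$ in Lemma V.3. Each task therefore has at most $(L+1)K_\kappa^2+1$ different tickets, and each configuration has a bounded number of extensions. Program (8) consequently has size $f\cdot N^{O(1)}$. The distribution $z^0$ is computed and never sampled, so the whole algorithm is deterministic. This completes the proof of Theorem V.1. ∎

## VI. Conclusion

When every stay leaves time for a final recharge, the EV Valet problem has an efficient approximation scheme for any fixed number of charging times. For arbitrary charging times, any fixed speed-up of the chargers gives the same guarantee against the original optimum. With neither condition, no approximation scheme exists unless P = NP.

Several questions remain open: (i) whether the dependence on $\epsilon$, $q$ and $\delta$ can be made practical; (ii) what the best ratio is for full-return instances with arbitrary charging times and no speed-up; and (iii) how far the method extends when driving times depend on the station.

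## References

[1] A. Khodabakhsh, O. Papadigenopoulos, J. Matuschke, J. Horn, E. Nikolova, and E. Pountourakis, "Electric vehicle valet," arXiv:1811.06184, 2018.

[2] P. Madarasi, "Matchings under distance constraints I," arXiv:1911.12432, 2019.

[3] P. Madarasi, "Matchings under distance constraints II," arXiv:2301.08988, 2023.

[4] R. Bhatia, J. Chuzhoy, A. Freund, and J. Naor, "Algorithmic aspects of bandwidth trading," *ACM Trans. Algorithms*, vol. 3, 2007.

[5] P. Brucker and L. Nordmann, "The $k$-track assignment problem," *Computing*, vol. 52, 1994.

[6] J. Chuzhoy, R. Ostrovsky, and Y. Rabani, "Approximation algorithms for the job interval selection problem and related scheduling problems," *Math. Oper. Res.*, vol. 31, 2006.

[7] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese, "Improved approximation algorithms for non-preemptive throughput maximization," arXiv:2603.29451, 2026.

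[8] D. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[9] M. Gupta and R. Peng, "Fully dynamic $(1+\epsilon)$-approximate matchings," *FOCS*, 2013.

[10] W. Fernandez de la Vega and G. Lueker, "Bin packing can be solved within $1+\epsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[11] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[12] I. Namioka, "Følner's conditions for amenable semi-groups," *Math. Scand.*, vol. 15, 1964.

[13] W. Smith and N. Wormald, "Geometric separator theorems and applications," *FOCS*, 1998.

[14] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[15] D. Marx, "Precoloring extension on unit interval graphs," *Discrete Appl. Math.*, vol. 154, 2006.

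[16] D. Corneil, H. Kim, S. Natarajan, S. Olariu, and A. Sprague, "Simple linear time recognition of unit interval graphs," *Inform. Process. Lett.*, vol. 55, 1995.

[17] N. Mendelsohn and A. Dulmage, "Some generalizations of the problem of distinct representatives," *Canad. J. Math.*, vol. 10, 1958.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
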